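# Dimension-Free Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) often have many more parameters than labeled nodes. Tang and Liu (2023) bounded their transductive generalization gap by a quantity that grows with the number of parameters and the number of SGD iterations, and asked for dimension-independent bounds and matching lower bounds. We show that bounded spectral norms suffice to remove both dependencies, at every fixed depth and for every training algorithm. Let $N$ be the smaller of the training and test sizes, and let the derivative of the activation be $\alpha$-Hölder at the origin. The gap is then $\tilde{\mathcal O}(N^{-\alpha/2})$ regardless of width and input dimension, and this exponent is optimal for uniform bounds. For two-layer GCNs of width $h$ and $\alpha<1$, we determine the worst-case uniform gap up to constants: it is $\min\{h,N\}^{(1-\alpha)/2}/\sqrt N$. The main tool is a new contraction inequality for vector-valued Rademacher sums.

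## 1. Introduction

In node classification, a GNN sees a graph, the features of all nodes, and the labels of $m$ randomly chosen nodes. It must predict the other $u$ labels. Widely used models for this transductive task include GCN (Kipf & Welling, 2017), SGC (Wu et al., 2019), APPNP (Gasteiger et al., 2019), GCNII (Chen et al., 2020) and GPR-GNN (Chien et al., 2021).

Tang and Liu (2023, Theorem 4.3) analyze these five models with bounded features, bounded spectral norms and an $\alpha$-Hölder smooth activation. After $T$ steps of SGD with step sizes $1/(t+t_0)$, they bound the generalization gap, with probability $1-\delta$, by

$$
\mathcal O\Big(L_{\mathcal F}\sqrt d\;\frac{(m+u)^{3/2}}{mu}\;\varphi_\alpha(T)\log\frac1\delta\Big).\tag{1}
$$

Here $L_{\mathcal F}$ is a Lipschitz constant of the architecture and $d$ is the number of parameters. The factor $\sqrt d$ is explicit in their proof. The function $\varphi_\alpha(T)$ equals $T^{1/2-\alpha}\log^{1/2}T$, $\log T$ or $\log^{1/2}T$ according as $\alpha$ is below, at or above $1/2$.

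This bound has three weaknesses. First, it gives no information when $d\ge m$. Second, it diverges with $T$ and is tied to one optimizer. Third, it deteriorates as unlabeled nodes are added, and does not decay when $m\le\sqrt{m+u}$.

We address all three. We first prove that a Hölder smooth activation increases the Euclidean norm of a Rademacher sum by a controlled factor. Applied layer by layer, this gives a gap of order $\sqrt{1/m+1/u}$ under the assumptions of Tang and Liu, with neither $d$ nor $T$. There is no logarithmic loss if $\alpha<1$. Their Hölder constant can itself grow with the width, so we next prove a bound that is free of the width altogether. Finally, we give lower bounds. They match up to constants for two-layer GCNs with $\alpha<1$, and up to logarithms for wide GCNs of every fixed depth.

## 2. Related Work

### 2.1. Generalization Analysis of GNNs

**Complexity-based bounds.** Transductive Rademacher complexity (El-Yaniv & Pechyony, 2009) was applied to GNNs by Oono and Suzuki (2020), Esser et al. (2021) and Tang and Liu (2023). Martirosyan et al. (2026) treat spectral GNNs under spectral norm constraints and avoid the row-sum norm of the filter, which our bounds contain. Their bound for nonlinear networks, however, need not decay with the number of nodes.

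**Algorithm-dependent bounds.** Stability analyses (Verma & Zhang, 2019; Cong et al., 2021) give bounds that grow with the number of iterations. Tang and Liu (2024) use mutual information, and Park et al. (2026) use optimal transport. These bounds involve quantities determined by training and are complementary to ours.

### 2.2. Size-Independent Bounds for Neural Networks

**Frobenius and path norms.** Golowich et al. (2018), Magen and Shamir (2023), Lei and Xie (2026) and Shamir (2026) constrain Frobenius or path norms of the weights, or of their displacement from initialization. Under spectral constraints alone, these norms can grow polynomially with the width.

**Spectral norms alone.** The closest work is that of Vardi, Shamir and Srebro (2022). They show that a kink at the origin forces dependence on the width. They also prove width-independent bounds in two cases: one hidden layer with an activation given by a convergent power series, and deep networks with a power activation. Our upper bounds allow any depth and need no analyticity, at the price of logarithms. Our lower bound adapts their sign-matrix construction.

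**Techniques.** Peeling layers inside the Euclidean norm of a Rademacher sum follows Golowich et al. (2018). Estimates related to our Lemmas A.4 and A.5 were proved for smooth losses by Srebro et al. (2010), and for sparsely activated one-hidden-layer ReLU networks by Li et al. (2026). Both lose powers of the logarithm of the sample size, which our sharp result must avoid. Lemma A.3 uses Maurey's empirical method, as in work on duality of entropy (Bourgain et al., 1989). Its vocabulary comes from the container method in combinatorics.

## 3. Preliminaries

### 3.1. Notations

Fix a graph on $n=m+u$ nodes with normalized adjacency matrix $\tilde{\mathbf A}$ (with self-loops), feature matrix $\mathbf X$ with rows $\mathbf x_i$, and labels $y_i\in\mathcal Y$. The training set is a uniformly random $m$-subset of $[n]$. We write $R_m(\mathbf w)$ and $R_u(\mathbf w)$ for the average cross-entropy loss on the training and test nodes. Put $N=\min\{m,u\}$, so that $1/N\le 1/m+1/u\le2/N$.

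For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The letter $C$ denotes a universal constant that may change from line to line.

A *GNN* is a finite sequence of representations, each a matrix with $n$ rows. The first is $\mathbf X$, and the last is the matrix of logits. Each representation has a *scale*, and the scale of $\mathbf X$ is $c_X$. From earlier representations $\mathbf Z,\mathbf Z'$ of scales $B,B'$, one may form the following.

| Operation | Result | Scale |
|---|---|---|
| Propagation by a fixed $\mathbf G\in\mathbb R^{n\times n}$ | $\mathbf G\mathbf Z$ | $\Vert\mathbf G\Vert_\infty B$ |
| Multiplication by a trainable matrix or scalar | $\mathbf Z\mathbf W_j$ | $c_WB$ |
| Sum | $\mathbf Z+\mathbf Z'$ | $B+B'$ |
| Entrywise activation | $\sigma(\mathbf Z)$ | $B$ |

The constants $c_X,c_W$ are specified below, and $\mathbf w$ collects all $\mathbf W_j$. Let $B_{\mathcal F}$ be the scale of the logits. Let $B_\sigma$ and $h$ be the largest scale and the largest width of an input to an activation. Let $H$ be the largest number of activations on a path from $\mathbf X$ to the logits. Put $\bar h=\min\{h,N\}$.

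We identify a representation with the map that sends a node to its row. For a class $\mathcal H$ of such maps and independent uniform signs $\epsilon_p$, define

$$
\mathfrak C(\mathcal H)=\max_{1\le k\le N}\ \max_{i_1,\dots,i_k\in[n]}\ \frac1{\sqrt k}\,\mathbb E\sup_{f\in\mathcal H}\Big\|\sum_{p=1}^k\epsilon_pf(i_p)\Big\|_2 .
$$

Nodes may be repeated. We call $\mathcal H$ *$(B,c)$-bounded* if $B\le c$, $\mathfrak C(\mathcal H)\le c$, and $\|f(i)\|_2\le B$ for all $f$ and $i$.

### 3.2. Assumptions

**Assumption 3.1.** Every node satisfies $\|\mathbf x_i\|_2\le c_X$.

**Assumption 3.2.** The parameters lie in $\mathcal W=\{\mathbf w:\|\mathbf W_j\|\le c_W\text{ for all }j\}$.

**Assumption 3.3.** The activation is differentiable and $1$-Lipschitz, and $\sigma(0)=0$. There are $\alpha\in(0,1]$ and $\beta>0$ such that $|\sigma'(z)-\sigma'(0)|\le\beta|z|^\alpha$ for all $z\in\mathbb R$.

*Remark 3.4.* Tanh, ELU and centered softplus satisfy Assumption 3.3 with $\alpha=1$. The modified ReLU of Tang and Liu is given by

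$$\sigma_\alpha(0)=0,\qquad \sigma_\alpha'(z)=\min\{(1+\alpha)\max(z,0)^\alpha,\,1\},$$

and satisfies it with $\beta=1+\alpha$.

Their proofs also use $\sigma(0)=0$ and $|\sigma'|\le1$. Their smoothness assumption is $\|\sigma'(\mathbf u)-\sigma'(\mathbf v)\|_2\le P\|\mathbf u-\mathbf v\|_2^\alpha$ for hidden vectors. Taking $\mathbf u=z\mathbf 1\in\mathbb R^h$ and $\mathbf v=\mathbf 0$ shows that it implies ours with

$$\beta h^{(1-\alpha)/2}=P.\tag{2}$$

We do not need their assumptions on stochastic gradients or step sizes.

## 4. Theoretical Results

Section 4.1 gives the general upper and lower bounds, and Section 4.2 applies them to specific architectures. All proofs are in the Appendix.

### 4.1. General Results of Transductive Learning

We begin with the effect of one activation.

**Proposition 4.1.** Suppose Assumption 3.3 holds. If a class $\mathcal H$ of maps $[n]\to\mathbb R^h$ is $(B,c)$-bounded, then

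$$
\mathfrak C(\sigma\circ\mathcal H)\le\big(1+C\Lambda\beta B^\alpha\bar h^{\frac{1-\alpha}2}\big)c,\qquad \Lambda=\min\Big\{\frac1{1-\alpha},\,\log(e\bar h)\Big\}^{3/2}.
$$

*Remark 4.2.* Scalar contraction would lose a factor $\sqrt h$. The gain has two sources. On coordinates of size at most $B/\sqrt h$, the activation is nearly linear. Larger coordinates are rare, so a typical neuron takes large values on few nodes.

Our first main result improves Eq. (1).

**Theorem 4.3.** Suppose Assumptions 3.1–3.3 hold. For any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\sup_{\mathbf w\in\mathcal W}|R_u(\mathbf w)-R_m(\mathbf w)|\le\frac{B_{\mathcal F}}{\sqrt N}\Big(16|\mathcal Y|\,\Gamma+4\sqrt{\log(1/\delta)}\Big),\tag{3}
$$

where $\Gamma$ is as follows.

(a) If $\alpha\in(0,1)$, then $\Gamma=\big(1+C(1-\alpha)^{-3/2}\beta B_\sigma^\alpha\,\bar h^{(1-\alpha)/2}\big)^H$.

(b) If $\alpha=1$, then $\Gamma=\big(1+C\beta B_\sigma\log^{3/2}(e\bar h)\big)^H$.

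*Remark 4.4.* The bound is uniform. It therefore holds at once for all iterates in $\mathcal W$ of SGD, momentum methods or Adam. Section 4.2 shows that $B_{\mathcal F}\le c_WL_{\mathcal F}$ for all five models. By Eq. (2), under the assumptions of Tang and Liu with $\alpha<1$, Eq. (1) improves to

$$
\mathcal O\bigg(L_{\mathcal F}\sqrt{\frac1m+\frac1u}\,\Big((1+PB_\sigma^\alpha)^H+\sqrt{\log(1/\delta)}\Big)\bigg).
$$

The hidden constant depends only on $\alpha,H,c_W$ and $|\mathcal Y|$. Their parameter-counting argument, run on all of $\mathcal W$, also gives Eq. (3) with $\Gamma=\mathcal O(\sqrt d)$ at fixed depth (Appendix B.2). One may always take the smaller value.

For $\sigma_\alpha$, the constant $P$ is of order $h^{(1-\alpha)/2}$. Part (a) can then be vacuous for networks that are both deep and very wide. Our second main result shows that the factor $N^{(1-\alpha)/2}$ has to be paid only once, whatever the depth.

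**Theorem 4.5.** Suppose Assumptions 3.1–3.3 hold. For any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\sup_{\mathbf w\in\mathcal W}|R_u(\mathbf w)-R_m(\mathbf w)|\le\frac{32|\mathcal Y|B_{\mathcal F}\big(1+C\beta B_\sigma^\alpha\log^{3/2}(eN)\big)^H}{N^{\alpha/2}}+4B_{\mathcal F}\sqrt{\frac{\log(1/\delta)}N}.
$$

No quantity on the right depends on the widths or the input dimension. Our third main result gives the lower bounds.

**Theorem 4.6.** Let $\alpha\in(0,1]$, $H\ge1$, $h\ge2$ and $m,u\ge1$. Consider the GCN with $H$ hidden layers of width $h$, activation $\sigma_\alpha$, two classes and $c_X=c_W=1$. There are a graph with $\|\tilde{\mathbf A}\|_\infty=1$ and node features for which the following hold, with $c_H>0$ depending only on $H$.

(a) For some labeling,
$$\mathbb E\sup_{\mathbf w\in\mathcal W}|R_u(\mathbf w)-R_m(\mathbf w)|\ge c_H\,\bar h^{(1-\alpha)/2}N^{-1/2}.$$

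(b) Suppose $m\le u$ and $h\ge2m$. For every learner that returns a minimizer $\hat{\mathbf w}$ of $R_m$ over $\mathcal W$, some labeling satisfies
$$\mathbb E[R_u(\hat{\mathbf w})-R_m(\hat{\mathbf w})]\ge c_HN^{-\alpha/2}.$$

*Remark 4.7.* For the two-layer GCN ($H=1$) and fixed $\alpha<1$, Theorems 4.3(a) and 4.6(a) agree up to constants for all $h,m,u$. For every fixed $H\ge1$ and $\alpha\in(0,1]$, Theorems 4.5 and 4.6 show that the optimal width-independent uniform rate is $\tilde\Theta(N^{-\alpha/2})$. This interpolates between the negative result of Vardi et al. (2022) for ReLU and their positive result for analytic activations.

The upper bounds also control the test error, and the norm bound need not be known in advance.

**Corollary 4.8.** Suppose Assumptions 3.1 and 3.3 hold. Let $\Delta(c_W,\delta)$ be the right side of Theorem 4.3 or of Theorem 4.5. Each statement below holds with probability at least $1-\delta$.

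(a) Every $\mathbf w\in\mathcal W$ satisfies $R_u(\mathbf w)-\min_{\mathcal W}R_u\le R_m(\mathbf w)-\min_{\mathcal W}R_m+2\Delta(c_W,\delta)$.

(b) For every integer $a\ge0$ and every $\mathbf w$ with $\max_j\|\mathbf W_j\|\le2^a$, the gap is at most $\Delta\big(2^a,\frac{\delta}{(a+1)(a+2)}\big)$.

### 4.2. Case Study of Popular GNNs

We use the models as written by Tang and Liu, and compare the scales from Section 3.1 with their constants $L_{\mathcal F}$.

**GCN.** The logits are $\tilde{\mathbf A}\sigma(\cdots\sigma(\tilde{\mathbf A}\mathbf X\mathbf W_1)\cdots)\mathbf W_{H+1}$, so $B_{\mathcal F}=c_X(c_W\|\tilde{\mathbf A}\|_\infty)^{H+1}$. For two layers this equals $c_WL_{\rm GCN}/2$.

**GCNII.** Start from $\mathbf Z_0=\sigma(\mathbf X\mathbf W_0)$. With hyperparameters $a_l,b_l\in[0,1]$, set

$$\mathbf Z_l=\sigma\Big(\big((1-a_l)\tilde{\mathbf A}\mathbf Z_{l-1}+a_l\mathbf Z_0\big)\big((1-b_l)\mathbf I+b_l\mathbf W_l\big)\Big).$$

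The scales are $B_0=c_Xc_W$ and $B_l=\big((1-a_l)\|\tilde{\mathbf A}\|_\infty B_{l-1}+a_lB_0\big)(1-b_l+b_lc_W)$. For the logits $\mathbf Z_2\mathbf W_3$, we have $H=3$ and $B_{\mathcal F}=c_WB_2\le c_WL_{\rm GCNII}/2$.

**SGC.** The logits are $\tilde{\mathbf A}^2\mathbf X\mathbf W_1\mathbf W_2$. Here $H=0$, $\Gamma=1$ and $B_{\mathcal F}=c_Xc_W^2\|\tilde{\mathbf A}^2\|_\infty=c_WL_{\rm SGC}/2$.

**APPNP.** The logits are $g(\tilde{\mathbf A})\sigma(\sigma(\mathbf X\mathbf W_1)\mathbf W_2)$ for a fixed polynomial $g$. Here $H=2$ and $B_{\mathcal F}=c_Xc_W^2\|g(\tilde{\mathbf A})\|_\infty=c_WL_{\rm APPNP}/2$.

**GPR-GNN.** The filter is instead $\sum_k\gamma_k\tilde{\mathbf A}^k$, with trainable scalars $|\gamma_k|\le c_W$. Here $H=2$ and $B_{\mathcal F}=c_Xc_W^3\sum_k\|\tilde{\mathbf A}^k\|_\infty\le c_WL_{\rm GPR}/\sqrt2$.

## 5. Discussion and Conclusion

Bounded spectral norms and smoothness of the activation at the origin suffice for GNNs to generalize, independently of the parameter count and the training time. The Hölder exponent determines the width-independent rate.

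Some questions remain. (1) We do not know whether the logarithms in Theorems 4.3(b) and 4.5 are needed. We also do not claim optimal dependence on the depth or the number of classes. (2) The lower bounds concern uniform convergence and empirical risk minimizers. A particular SGD run that stays near its initialization may have a smaller gap. (3) The propagation matrices are fixed, so attention is not covered.

## Appendix A. Notations and Lemmas

We use symmetrization, Khintchine's inequality $\mathbb E|\sum_p\epsilon_pa_p|\ge\|a\|_2/\sqrt2$, and four standard facts.

**(F1) Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). If $V\subset\mathbb R^k$ is bounded and $\phi$ is $L$-Lipschitz with $\phi(0)=0$, then
$$\mathbb E\sup_{v\in V}\Big|\sum_p\epsilon_p\phi(v_p)\Big|\le2L\,\mathbb E\sup_{v\in V}\Big|\sum_p\epsilon_pv_p\Big|.$$

**(F2) Concentration** (Boucheron et al., 2013, Theorem 6.10). Let $Z=\sup_{v\in V}|\sum_p\epsilon_pv_p|$, where all $v\in V$ have $\|v\|_2\le\rho$. Then $\mathbb P(Z>\mathbb EZ+x)\le e^{-x^2/(8\rho^2)}$ for $x>0$. By a union bound, $M$ such variables satisfy $\mathbb E\max_aZ_a\le\max_a\mathbb EZ_a+C\rho\sqrt{\log(2M)}$.

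**(F3) Vector contraction** (Maurer, 2016). If each real function $\phi_p$ is $L$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_f\sum_p\epsilon_p\phi_p(f(i_p))\le\sqrt2L\,\mathbb E\sup_f\sum_{p,l}\epsilon_{pl}f(i_p)_l .$$

**(F4) Bounded differences** (Boucheron et al., 2013, Section 6.1). Let $Z$ be a function of $N$ independent variables that changes by at most $b$ when one variable changes. Then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2Nb^2/8}$.

The first lemma uses Hoeffding's comparison of sampling with and without replacement, as in Tolstikhin et al. (2014).

**Lemma A.1.** Let $\mathcal F$ be the class of logit maps, and suppose $\|f(i)\|_2\le B$ for all $f$ and $i$. Suppose the scalar class formed by each output coordinate has $\mathfrak C\le c$, as is the case when $\mathfrak C(\mathcal F)\le c$. Then, with probability at least $1-\delta$,
$$\sup_{\mathcal F}|R_u-R_m|\le\big(16|\mathcal Y|c+4B\sqrt{\log(1/\delta)}\big)/\sqrt N.$$

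*Proof.* Let $\ell_f(i)$ be the loss at node $i$ minus $\log|\mathcal Y|$. It vanishes at zero logits. It is $\sqrt2$-Lipschitz in the logits, because its gradient is a difference of two probability vectors. Hence $|\ell_f(i)|\le\sqrt2B$.

Let $\mu_f$ be the mean of $\ell_f$ over $[n]$. For an $N$-set $I$, put $Z(I)=\sup_f|\frac1N\sum_{i\in I}\ell_f(i)-\mu_f|$. If $I$ is the smaller part of the split, then $\sup|R_u-R_m|=\frac n{n-N}Z(I)\le2Z(I)$.

Draw $i_1,\dots,i_N$ independently and uniformly from $[n]$, and put $\tilde Z=\sup_f|\frac1N\sum_p\ell_f(i_p)-\mu_f|$. Complete the set of drawn nodes uniformly at random to an $N$-set $I'$. By symmetry, $I'$ is uniform, and given $I'$ each $i_p$ is uniform on $I'$. Jensen's inequality gives $Z(I')\le\mathbb E[\tilde Z\mid I']$. Therefore $\mathbb Ee^{\lambda Z(I)}\le\mathbb Ee^{\lambda\tilde Z}$ for $\lambda>0$.

By (F4) with $b=2\sqrt2B/N$ and Chernoff's bound, $Z(I)\le\mathbb E\tilde Z+2B\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$. Finally, symmetrization and (F3) give

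$$\mathbb E\tilde Z\le\frac4N\,\mathbb E\sup_{f\in\mathcal F\cup\{0\}}\sum_p\epsilon_p\ell_f(i_p)\le\frac8N\,|\mathcal Y|\,c\sqrt N.\qquad\square$$

**Lemma A.2.** The class $\{\mathbf X\}$ is $(c_X,c_X)$-bounded. Let $\mathcal H$ be $(B,c)$-bounded and $\mathcal H'$ be $(B',c')$-bounded. Then:

- $\mathcal H+\mathcal H'$ is $(B+B',c+c')$-bounded;
- $\{f\mathbf W:f\in\mathcal H,\ \|\mathbf W\|\le c_W\}$ is $(c_WB,c_Wc)$-bounded;
- $\mathbf G\mathcal H$ is $(\|\mathbf G\|_\infty B,\|\mathbf G\|_\infty c)$-bounded.

*Proof.* The claim for $\mathbf X$ follows from $\mathbb E\|\sum_p\epsilon_p\mathbf x_{i_p}\|_2^2\le kc_X^2$. The next two follow from the triangle inequality and the definition of the spectral norm.

For propagation, let $a=\|\mathbf G\|_\infty>0$ and fix $i_1,\dots,i_k$. Independently for each $p$, let $(J_p,\xi_p)=(j,\operatorname{sign}\mathbf G_{i_pj})$ with probability $|\mathbf G_{i_pj}|/a$. With the remaining probability let $(J_p,\xi_p)=(1,0)$. Then $(\mathbf Gf)(i_p)=a\,\mathbb E[\xi_pf(J_p)]$, which has norm at most $aB$. By Jensen's inequality,

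$$\mathbb E_\epsilon\sup_f\Big\|\sum_p\epsilon_p(\mathbf Gf)(i_p)\Big\|_2\le a\,\mathbb E_{J,\xi}\,\mathbb E_\epsilon\sup_f\Big\|\sum_p\epsilon_p\xi_pf(J_p)\Big\|_2\le ac\sqrt k.\qquad\square$$

Call $V\subset\mathbb R^k$ *normalized* if

$$\mathbb E\sup_{v\in V}\Big|\sum_{q=1}^r\epsilon_qv_{p_q}\Big|\le\sqrt r\quad\text{for all }r\le k\text{ and }p_1,\dots,p_r\in[k].$$

This implies $|v_p|\le1$. The property is preserved by passing to a subset, and by setting a fixed set of coordinates to zero. Write $S_a(v)=\{p:|v_p|>a\}$.

**Lemma A.3 (Containers).** Let $V\subset\mathbb R^k$ be normalized, $0<a<b$ and $0<s\le k$. Suppose $|S_a(v)|\le s$ for all $v\in V$. Put $r=\lceil(128/(b-a))^2\rceil$. There is a family $\mathcal U$ of at most $3(16k/s)^r$ subsets of $[k]$, each of size at most $s$, such that every $v\in V$ has some $U\in\mathcal U$ with $|S_b(v)\setminus U|\le s/16$.

*Proof.* If $r>k$, take all subsets of size at most $s$. There are at most $2^k\le2^r$ of them. Now assume $r\le k$. The empty set serves every $v$ with $|S_b(v)|\le s/16$. Let $V'$ consist of the remaining vectors.

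Put $\chi(z)=\min\{1,\max(|z|-a,0)/(b-a)\}$. Call $(p_1,\dots,p_r)\in S_b(v)^r$ a *fingerprint* of $v\in V'$ if

$$\sup_{v'\in V}\bigg|\frac1r\sum_{q=1}^r\chi(v'_{p_q})-\frac1{|S_b(v)|}\sum_{p\in S_b(v)}\chi(v'_p)\bigg|\le\frac1{16}.\tag{4}$$

For a uniform tuple in $S_b(v)^r$, symmetrization and (F1) bound the expectation of the left side by $4/((b-a)\sqrt r)\le1/32$. By Markov's inequality, $v$ has at least $\frac12(s/16)^r$ fingerprints.

Choose a maximal family $v^1,\dots,v^M\in V'$ whose sets of fingerprints are pairwise disjoint. There are $k^r$ tuples in total, so $M\le2(16k/s)^r$. Let $\mathcal U=\{\emptyset,S_a(v^1),\dots,S_a(v^M)\}$.

By maximality, any $v\in V'$ shares a fingerprint with some $v^l$. This tuple lies in $S_b(v^l)^r$, so $\chi(v^l_{p_q})=1$ for all $q$. By Eq. (4), the mean of $\chi(v^l_p)$ over $p\in S_b(v)$ is at least $15/16$. Since $\chi\le1$ and $\chi(v^l_p)=0$ outside $S_a(v^l)$, we get $|S_b(v)\setminus S_a(v^l)|\le|S_b(v)|/16\le s/16$. $\square$

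For $t>0$, a *$t$-shell* is a $1$-Lipschitz function $\phi:\mathbb R\to[-t,t]$ that vanishes on $[-t,t]$.

**Lemma A.4 (One neuron).** Let $V\subset\mathbb R^k$ be normalized, let $\phi$ be a $t$-shell, and let $0<s\le k$. If $|S_{t/2}(v)|\le s$ for all $v\in V$, then

$$\mathbb E\sup_{v\in V}\Big|\sum_p\epsilon_p\phi(v_p)\Big|\le C\sqrt{s\log(ek/s)}.$$

*Proof.* If $t\ge1$, the sum is zero. Assume $t<1$, and put $a_j=t(1-2^{-j-1})$ and $s_j=16^{-j}s$. Let $\Phi_j$ be the supremum of the left side over all normalized sets whose members satisfy $|S_{a_j}(v)|\le s_j$. We must bound $\Phi_0$. Since $a_j<t$, we have $\Phi_j=0$ once $s_j<1$.

Take a set admissible for $\Phi_j$, and apply Lemma A.3 with parameters $(a_j,a_{j+1},s_j)$. Since $a_{j+1}-a_j=2^{-j-2}t$, the resulting family satisfies

$$\log(2|\mathcal U|)\le C4^jt^{-2}\log(ek/s_j).$$

For $U\in\mathcal U$, let $V_U$ contain the vectors with $|S_{a_{j+1}}(v)\setminus U|\le s_{j+1}$. Discard $U$ if $V_U$ is empty, and otherwise put $Z_U=\sup_{v\in V_U}|\sum_p\epsilon_p\phi(v_p)|$.

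By (F1), the coordinates in $U$ contribute at most $2\sqrt{s_j}$ to $\mathbb EZ_U$. Setting these coordinates to zero makes $V_U$ admissible for $\Phi_{j+1}$. Hence $\mathbb EZ_U\le2\sqrt{s_j}+\Phi_{j+1}$.

Every vector $(\phi(v_p))_p$ has Euclidean norm at most $t\sqrt{s_j}$. The sets $V_U$ cover the given set, so (F2) yields

$$\Phi_j\le\Phi_{j+1}+C2^j\sqrt{s_j\log(ek/s_j)}=\Phi_{j+1}+C2^{-j}\sqrt{s\big(\log(ek/s)+j\log16\big)}.$$

Summing over $j\ge0$ proves the lemma. $\square$

**Lemma A.5 (One layer).** Let $\mathcal H$ be a $(B,c)$-bounded class of maps $[n]\to\mathbb R^h$ with $B>0$, and let $\phi$ be a $t$-shell. Then

$$\mathfrak C(\phi\circ\mathcal H)\le C\,c\,\frac Bt\sqrt{\log\big(e+\bar ht^2/B^2\big)}.$$

*Proof.* Replace $f,B,t,\phi(z)$ by $f/c,\,B/c,\,t/c,\,\phi(cz)/c$. We may then assume $c=1$ and $B\le1$. We may also assume $t<B$, since otherwise $\phi\circ f=0$.

Fix $i_1,\dots,i_k$ with $k\le N$. The vectors $v^{f,l}=(f(i_p)_l)_{p\le k}$, for $f\in\mathcal H$ and $l\in[h]$, together with zero, form a normalized set $V$. For integers $b\ge0$, put $s_b=2^{-b}k$ and

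$$Z_b=\sup_{v\in V:\ |S_{t/2}(v)|\le s_b}\Big|\sum_p\epsilon_p\phi(v_p)\Big|,\qquad Y=\sup_{b\ge0}\frac{Z_b}{\sqrt{s_b(b+1)}}.$$

Lemma A.4 gives $\mathbb EZ_b\le C\sqrt{s_b(b+1)}$. By (F2) with $\rho=\sqrt{s_b}$, we have $\mathbb P(Y>C+x)\le\sum_{b\ge0}e^{-x^2(b+1)/8}$. Thus $\mathbb EY\le C$.

Fix $f$, and write $n_l=|S_{t/2}(v^{f,l})|$ and $X_l=|\sum_p\epsilon_p\phi(v_p^{f,l})|$. The bound $\|f(i_p)\|_2\le B$ gives

$$\sum_ln_l\le Q:=4kB^2/t^2.$$

Clearly $X_l\le tn_l$. If $n_l\ge1$, choose $b$ with $s_b/2<n_l\le s_b$ to obtain

$$X_l^2\le3Y^2n_l\log(ek/n_l).\tag{5}$$

*Case $h\le N$.* The function $x\log(ek/x)$, extended by zero at zero, is concave and increasing on $[0,k]$. The mean of the $n_l$ is at most $\min\{k,Q/h\}$. Hence Eq. (5) gives

$$\sum_lX_l^2\le3Y^2Q\max\{1,\log(ekh/Q)\}\le3Y^2Q\log(e+ht^2/B^2).$$

*Case $h>N$.* If $n_l\le t^{-2}$, then $X_l^2\le t^2n_l^2\le n_l$. Otherwise, Eq. (5) and $B\le1$ give

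$$X_l^2\le3Y^2n_l\log(ekt^2)\le6Y^2n_l\log(e+Nt^2/B^2).$$

In both cases $(\sum_lX_l^2)^{1/2}\le C(1+Y)\sqrt{Q\log(e+\bar ht^2/B^2)}$, simultaneously for all $f$. Take expectations and divide by $\sqrt k$. $\square$

**Lemma A.6 (Decomposition).** Suppose Assumption 3.3 holds and $0<\tau\le B$. Put $t_j=2^j\tau$ and $J=\lceil\log_2(B/\tau)\rceil$. For $|z|\le B$,

$$\sigma(z)=\sigma'(0)z+\psi_*(z)+\sum_{j=0}^{J-1}\beta(2t_j)^\alpha\phi_j(z),$$

where $\psi_*$ is $\beta\tau^\alpha$-Lipschitz with $\psi_*(0)=0$, and $\phi_j$ is a $t_j$-shell.

*Proof.* Let $\psi(z)=\sigma(z)-\sigma'(0)z$, so that $|\psi'(z)|\le\beta|z|^\alpha$. Let $\pi_t$ be the projection onto $[-t,t]$. Define

$$\psi_*=\psi\circ\pi_\tau,\qquad\phi_j=\frac{\psi\circ\pi_{2t_j}-\psi\circ\pi_{t_j}}{\beta(2t_j)^\alpha}.$$

The function $\phi_j$ vanishes on $[-t_j,t_j]$, has slope at most one in absolute value for $t_j<|z|<2t_j$, and is constant on each of the two remaining half-lines. So it is a $t_j$-shell. The sum telescopes, and $t_J\ge B$. $\square$

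## Appendix B. Proof of Main Results

Representations of scale zero vanish, so we assume that all scales are positive.

### B.1. Proof of Proposition 4.1

Apply Lemma A.6 with $\tau=B/\sqrt{\bar h}$. Then $J\le\log(e\bar h)$. Since $\mathfrak C$ is subadditive, we bound each term separately. The linear term contributes at most $c$.

Next, $\mathfrak C(\psi_*\circ\mathcal H)\le2\sqrt{\bar h}\,\beta\tau^\alpha c=2\beta B^\alpha\bar h^{(1-\alpha)/2}c$. If $h\le N$, bound the Euclidean norm by $\sqrt h$ times the largest coordinate, and apply (F1) to the set of all vectors $v^{f,l}$. If $h>N$, use the triangle inequality with $\|\psi_*(f(i))\|_2\le\beta\tau^\alpha B$ and $B\le c$.

Finally, $\bar ht_j^2/B^2=4^j$. By Lemma A.5, the shells contribute at most

$$Cc\sum_{j<J}\beta(2t_j)^\alpha\frac B{t_j}\sqrt{\log(e+4^j)}\le Cc\,\beta B^\alpha\bar h^{\frac{1-\alpha}2}\sum_{j<J}2^{-j(1-\alpha)}\sqrt{j+1}.$$

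The last sum is at most $J^{3/2}$. If $\alpha<1$, it is also at most $C(1-\alpha)^{-3/2}$. $\square$

### B.2. Proof of Theorem 4.3

Put $\kappa=1+C\Lambda\beta B_\sigma^\alpha\bar h^{(1-\alpha)/2}$. Consider a representation of scale $B$ with at most $q$ activations on any path leading to it. We claim that, as $\mathbf w$ ranges over $\mathcal W$, it forms a $(B,\kappa^qB)$-bounded class.

This follows by induction along the network. Lemma A.2 handles the input and the three linear operations. Proposition 4.1 and $|\sigma(z)|\le|z|$ handle activations. Thus the logits are $(B_{\mathcal F},\kappa^HB_{\mathcal F})$-bounded, and Lemma A.1 gives both parts. $\square$

We also verify the last claim of Remark 4.4. Let $D\ge1$ bound the number of trainable multiplications on a path, and put $\|\mathbf w\|_*=\max_j\|\mathbf W_j\|/c_W$. Induction along the network gives $\|f_{\mathbf w}(i)-f_{\mathbf w'}(i)\|_2\le DB_{\mathcal F}\|\mathbf w-\mathbf w'\|_*$ for the logits. The set $\mathcal W$ is the unit ball of this norm, so it has an $\eta$-net of size $(3/\eta)^d$ for each $\eta\le1$. Dudley's integral gives $\mathfrak C\le CDB_{\mathcal F}\sqrt d$ for each output coordinate. Lemma A.1 then gives Eq. (3) with $\Gamma=CD\sqrt d$.

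### B.3. Proof of Theorem 4.5

Put $\kappa=1+C\beta B_\sigma^\alpha\log^{3/2}(eN)$ with $C$ sufficiently large. We prove the following by induction along the network.

*Claim.* Let $f_{\mathbf w}$ be a representation of scale $B$ with at most $q$ activations on any path leading to it. Put $A=\kappa^qB$. For each $\eta\in[N^{-1/2},1]$ there are maps $f_{\mathbf w}^\eta$, $\mathbf w\in\mathcal W$, such that

$$\sup_{\mathbf w,i}\|f_{\mathbf w}(i)-f^\eta_{\mathbf w}(i)\|_2\le A\eta^\alpha,\qquad\mathfrak C(\{f_{\mathbf w}^\eta\}_{\mathbf w})\le A\eta^{\alpha-1}.\tag{6}$$

For the input, take $f^\eta=\mathbf X$. For a linear operation, apply the same operation to the approximating maps. The error bound changes by the rule for scales, and so does the bound on $\mathfrak C$, by Lemma A.2.

Now suppose that Eq. (6) holds for the input $f_{\mathbf w}$ of an activation. We may assume $\|f^\eta_{\mathbf w}(i)\|_2\le2B$. This is automatic if $A\eta^\alpha\le B$, and otherwise the zero map satisfies Eq. (6).

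Fix $\eta$ and apply Lemma A.6 with $\tau=\eta B$. Then $J\le\log(eN)$. For $0\le j<J$, we have $t_j<B$ and $\eta_j:=2^{-j}\in(\eta,1]$. We use a different approximation inside each shell:

$$g_{\mathbf w}^\eta=\sigma'(0)f_{\mathbf w}^\eta+\sum_{j<J}\beta(2t_j)^\alpha\,\phi_j\circ f_{\mathbf w}^{\eta_j}.$$

Since $t_j\eta_j=\eta B$ and $B\le A$,

$$\|\sigma(f_{\mathbf w}(i))-g_{\mathbf w}^\eta(i)\|_2\le A\eta^\alpha+\beta\tau^\alpha B+\sum_{j<J}\beta(2t_j)^\alpha A\eta_j^\alpha\le\big(1+(1+2J)\beta B^\alpha\big)A\eta^\alpha .$$

This is at most $\kappa A\eta^\alpha$.

The class $\{f_{\mathbf w}^{\eta_j}\}_{\mathbf w}$ is $(2B,\,2A\eta_j^{\alpha-1})$-bounded. By Lemma A.5, the $j$-th shell contributes to $\mathfrak C(\{g^\eta_{\mathbf w}\}_{\mathbf w})$ at most

$$C\beta t_j^\alpha\cdot\frac B{t_j}\cdot A\eta_j^{\alpha-1}\sqrt{\log(eN)}=C\beta B^\alpha A\eta^{\alpha-1}\sqrt{\log(eN)}.$$

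Adding the $J$ shells and the linear term gives $\mathfrak C(\{g^\eta_{\mathbf w}\}_{\mathbf w})\le\kappa A\eta^{\alpha-1}$. This proves the claim.

Apply the claim to the logits with $\eta=N^{-1/2}$. By the triangle inequality,

$$\mathfrak C(\mathcal F)\le A\eta^{\alpha-1}+\sqrt N\,A\eta^\alpha=2\kappa^HB_{\mathcal F}N^{(1-\alpha)/2}.$$

Lemma A.1 completes the proof. $\square$

### B.4. Proof of Theorem 4.6

**The graph.** Let $k$ be the largest power of two with $k\le\min\{h/2,N\}$. Then $\bar h/4\le k\le\bar h$. Take disjoint cliques $C_1,\dots,C_k$ covering the $n$ nodes, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Give every node of $C_a$ the feature $\mathbf e_a\in\mathbb R^h$. The matrix $\tilde{\mathbf A}$ averages within cliques. Thus $\|\tilde{\mathbf A}\|_\infty=1$, and propagation fixes every representation that is constant on cliques.

**The networks.** For $z\in[0,1]$ we have $\sigma_\alpha'(z)\ge z^\alpha$, and hence $z^{1+\alpha}/2\le\sigma_\alpha(z)\le z$. Set $\mathbf W_1=\dots=\mathbf W_{H-1}=\mathbf I$. After these layers, the representation on $C_a$ is $b\mathbf e_a$. Here $b\le1$, and $b$ is bounded below by a positive constant depending only on $H$.

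Let $\mathbf U$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$, given by Sylvester's construction. For $\theta\in\{0,1\}^k$, put

$$\mathbf W_H=\tfrac1{\sqrt2}\operatorname{diag}(\theta)\,[\mathbf U,\,-\mathbf U],$$

padded with zeros. Then $\|\mathbf W_H\|\le1$. If $\theta_a=0$, the preactivation on $C_a$ is zero. If $\theta_a=1$, it has $k$ entries equal to $b/\sqrt{2k}$ and $k$ entries equal to $-b/\sqrt{2k}$.

Let $\mathbf v$ be the unit vector whose first $2k$ entries equal $(2k)^{-1/2}$. When $\theta_a=1$, its inner product with the last hidden representation on $C_a$ is

$$\sqrt{k/2}\;\sigma_\alpha\big(b/\sqrt{2k}\big)\ge\rho:=\tfrac14b^2(2k)^{-\alpha/2}.$$

Take $\mathbf W_{H+1}=[\lambda\mathbf v,\mathbf 0]$, with $\lambda\in(0,1]$ chosen so that the logits on $C_a$ are exactly $(\theta_a\rho,0)$. All these networks lie in $\mathcal W$. Writing the labels as $y_i=\pm1$, the loss at $i\in C_a$ is

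$$\log2+\theta_a\big(\log\cosh(\rho/2)-y_i\rho/2\big).\tag{7}$$

**The split.** Let $N_a$ count the nodes of $C_a$ in the smaller part of the split, which we take to be the training set if $m=u$. It is hypergeometric with mean $\mu\ge N/(2k)\ge1/2$. Hence $\mathbb EN_a^2\le\mu^2+\mu\le3\mu^2$. Hölder's inequality gives

$$\mathbb E\sqrt{N_a}\ge\frac{\mu^{3/2}}{(\mathbb EN_a^2)^{1/2}}\ge\sqrt{\frac N{6k}}.\tag{8}$$

Draw the labels independently and uniformly. It suffices to prove both bounds on average over the labels.

**Part (a).** Let $\omega_i=1/m$ on training nodes and $\omega_i=-1/u$ on test nodes. By Eq. (7), $R_m-R_u=\sum_a\theta_aD_a$, where

$$D_a=\sum_{i\in C_a}\omega_i\big(\log\cosh(\rho/2)-y_i\rho/2\big).$$

Selecting either all positive or all negative $D_a$ shows that $\max_\theta|R_m-R_u|\ge\frac12\sum_a|D_a|$.

Given the split, $D_a$ is a constant plus a symmetric random variable. Removing the constant cannot increase $\mathbb E_y|D_a|$. Khintchine's inequality therefore gives $\mathbb E_y|D_a|\ge\rho\sqrt{N_a}/(2\sqrt2N)$. By Eq. (8),

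$$\mathbb E\sup_{\mathcal W}|R_m-R_u|\ge\frac\rho{8\sqrt3}\sqrt{\frac kN}\ge c_H\frac{\bar h^{(1-\alpha)/2}}{\sqrt N}.$$

**Part (b).** Now $N=m$ and $m/2<k\le m$. Let $Y_a$ be the sum of the training labels in $C_a$, and choose $\theta_a=1$ exactly when $Y_a>0$. We use Eqs. (7) and (8), Khintchine's inequality, $\log\cosh x\le x^2/2$ and $\rho\le1/4$. They give

$$\mathbb E\min_{\mathcal W}R_m\le\log2+\frac{\rho^2}8-\frac\rho{4m}\sum_a\mathbb E|Y_a|\le\log2+\frac\rho{32}-\frac\rho{8\sqrt6}\le\log2-\frac\rho{60}.$$

Given the split, the test labels are uniform and independent of $\hat{\mathbf w}$. Hence $\mathbb ER_u(\hat{\mathbf w})\ge\log2$. The expected gap is thus at least $\rho/60\ge c_HN^{-\alpha/2}$. $\square$

### B.5. Proof of Corollary 4.8

For (a), apply the uniform bound at $\mathbf w$ and at a minimizer of $R_u$ over $\mathcal W$. For (b), apply it with $c_W=2^a$ for each $a\ge0$. A union bound finishes the proof, since $\sum_{a\ge0}\frac1{(a+1)(a+2)}=1$. $\square$
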